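\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vx}{\underline{x}}\newcommand{\vy}{\underline{y}}\newcommand{\vz}{\underline{z}}
\newcommand{\vs}{\underline{s}}\newcommand{\vu}{\underline{u}}
\newcommand{\vS}{\underline{S}}\newcommand{\vZ}{\underline{Z}}

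\title{List Decoding for Oblivious Arbitrarily Varying MACs at the Symmetrizability Threshold: Constrained and Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing codes for constrained oblivious arbitrarily varying multiple access channels (AVMACs) require the cheapest symmetrizing attack to cost strictly more than the jammer can pay. We study the threshold at which cost and budget are equal, for deterministic codes, list size $L$ and vanishing average error.

For finite alphabets and any number of users, we extend the inner bound to input distributions that lie on the threshold and satisfy a second-order condition. For positive rates, this bound is tight whenever all threshold distributions satisfy the condition. For the two-user binary modulo-additive channel with weight constraints, we determine the achievable pairs of positive rates for every $L$, thresholds included. Some thresholds are achievable and others are not.

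For the $K$-user Gaussian AVMAC with positive noise variance, we determine the capacity region for all powers and all $L$, correcting a previously claimed two-user region. The Gaussian threshold is achievable exactly when $L\ge2$. In particular, a single user of power $P$ keeps its full capacity against a jammer of power $LP$ when $L\ge2$. General finite channels that fail the second-order condition remain open.
\end{abstract}

\section{Introduction}
In an arbitrarily varying channel (AVC) \cite{BBT60}, a jammer selects the channel state. The jammer is \emph{oblivious} if it knows the code but not the messages. Its characteristic attack is \emph{symmetrization}: it draws a few codewords and converts them into a state under which they look as likely as the transmitted ones. If this creates $L+1$ indistinguishable candidates, a decoder with lists of size $L$ fails with constant probability.

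Under a state constraint, what matters is the cost of the attack. Zhang \cite{Zha20} gave inner and outer bounds for list decoding over constrained two-user AVMACs. The achievability argument there assumes that one notion of symmetrization cost is strictly above the budget, and the converse assumes that another is strictly below it. Even matching the two notions would leave the case of equality undecided, and the capacity region can jump at such a budget.

This paper shows that the encoders can win at equality. We split each codebook into many \emph{clusters} with slightly different statistics. The clusters are designed so that spoofing codewords from a typical tuple of clusters costs a little more than the budget. A few tuples become cheaper in return. They are of little use to the jammer, because the confusion has to involve the transmitted codeword, whose cluster the jammer does not know. The gain comes from an interaction between two spoofed codewords, so it is absent for a single user with $L=1$.

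For finite alphabets this gives a larger inner bound, subject to a second-order condition on the symmetrization cost. It settles every threshold of the two-user binary modulo-additive channel at positive rates. A different cluster design settles every threshold of the Gaussian channel with positive noise variance.

\section{Problem formulation}\label{sec:problem}
Fix the number of users $K\ge1$ and the list size $L\ge1$. The channel $W(z|x_1,\dots,x_K,s)$ is memoryless, with finite alphabets $\cX_1,\dots,\cX_K,\cS,\cZ$. The costs $f_k\colon\cX_k\to\mathbb R_{\ge0}$ and $g\colon\cS\to\mathbb R_{\ge0}$ extend to sequences by averaging. We assume $\Gamma_k>\min f_k$ and $\Lambda>\min g$. A state sequence is \emph{feasible} if $g(\vs)\le\Lambda$.

User $k$ has a set $\cM_k$ of $M_k$ messages, each mapped to a word in $\cX_k^n$ of cost at most $\Gamma_k$. The message tuple $m$ is uniform on $\cM=\prod_k\cM_k$. The decoder outputs at most $L$ tuples. The \emph{error} of the code is the supremum, over feasible states, of the probability that $m$ is not listed.

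A tuple $R\in\mathbb R_{\ge0}^K$ is \emph{achievable} if, for every $\eps>0$ and all large $n$, some code has $M_k\ge2^{n(R_k-\eps)}$ for all $k$ and error at most $\eps$. We write $\cC_L^+$ for the set of achievable tuples whose coordinates are all positive.

\section{Organization of the paper}
Sec.~\ref{sec:prior} reviews earlier work and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:notation} fixes notation. Sec.~\ref{sec:prelim} proves the coding lemmas common to both models. Finite alphabets are treated in Sec.~\ref{sec:discrete} and the Gaussian channel in Sec.~\ref{sec:gauss}. Sec.~\ref{sec:open} lists what remains open.

\section{Prior work}\label{sec:prior}
\subsection{Discrete alphabet}
Csisz\'ar and Narayan \cite{CN88} found the capacity of the constrained single-user AVC except at the threshold, where they conjectured it to be zero; see \cite[Remark~3]{PS19b}. List decoding without constraints was settled in \cite{BNP95,Hug97}. With a state constraint, Sarwate and Gastpar \cite{SG12} obtained bounds through weak and strong symmetrizability. Zhang, Jaggi and Budkuley \cite{ZJB20} introduced completely positive symmetrizability to close the resulting gap in the list size.

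For two users and $L=1$, Ahlswede and Cai \cite{AC99} decided when the unconstrained region has nonempty interior, and Pereg and Steinberg \cite{PS19a} treated constraints. The rate polytopes below are those of Gubner and Hughes \cite{GH95}. Nitinawarat \cite{Nit13} bounded the smallest useful list size without constraints, and Cai \cite{Cai16} determined it using bipartite graphs. The closest work to ours is \cite{Zha20}, which adds constraints to Cai's framework. To our knowledge, none of these papers constructs a code for an input distribution whose symmetrization cost equals the budget and cannot be increased.

\subsection{Continuous alphabet}
Let $P$ and $N$ be the powers of a single user and of the jammer. For $L=1$ the capacity is positive if and only if $N<P$ \cite{CN91}. Hosseinigoki and Kosut \cite{HK19} showed that the list-decoding capacity equals the random-code capacity for $N<LP$ and vanishes for $N>LP$. Their theorem does not cover $N=LP$. The two-user case with $L=1$ appears in \cite{PS19a}.

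For two users and general $L$, it is claimed in \cite[Sec.~IX]{Zha20} that the whole Gaussian MAC region is achievable when $LP_1>N$ and $LP_2>N$. This claim is incorrect, because the jammer may spoof both users at once (Example~\ref{ex:gauss}).

\section{Main results}\label{sec:results}
Let $\cP=\prod_k\Delta(\cX_k)$. An \emph{input law} $\nu$ consists of a time-sharing distribution $P_U>0$ on a finite set and \emph{atoms} $p^u\in\cP$. Given $U=u$, the inputs $X_k\sim p^u_k$ are independent. We also view $\nu$ as a measure on $\cP$. It is \emph{admissible} if $\E f_k(X_k)\le\Gamma_k$ for all $k$. For $\emptyset\ne A\subseteq[K]$ put
\[
I_A(\nu)=\min_{P_{S|U}:\ \E g(S)\le\Lambda}I(X_A;Z\mid X_{A^c},U),\qquad
\cR(\nu)=\Big\{R\in\mathbb R_{>0}^K:\ \sum_{k\in A}R_k\le I_A(\nu)\ \text{for all }A\Big\},
\]
where $S$ is independent of the inputs given $U$.

A \emph{configuration} is a hypergraph $B=(\cV,\cE)$ with $L+1$ distinct edges and no isolated vertex. Each vertex $v$ belongs to a user $k(v)$, and each edge contains exactly one vertex of every user. Up to isomorphism there are finitely many configurations. A \emph{symmetrizer} for $B$ is a family of kernels $Q=(Q_e)_{e\in\cE}$ such that, for all $z$ and $x_\cV$,
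\[
\sum_sW(z|x_e,s)\,Q_e(s|x_{\cV\setminus e})\quad\text{does not depend on }e.
\]
The symmetrizers form a polytope. Let $\mathfrak B$ be the set of configurations for which it is nonempty.

An \emph{assignment} is a family $\mathbf p=(p_v)_{v\in\cV}$ with $p_v\in\Delta(\cX_{k(v)})$. We identify $p\in\cP$ with the assignment $p_v=p_{k(v)}$. Let $c_e(Q,\mathbf p)$ be the expected cost of the state that $Q_e$ produces from independent letters $X_v\sim p_v$. For $w\in\Delta(\cE)$ define
\[
\lambda_{B,w}(\mathbf p)=\min_Q\sum_ew_ec_e(Q,\mathbf p),\qquad
\Lambda_B(\nu)=\max_w\int\lambda_{B,w}\,d\nu,\qquad
\Lambda_L(\nu)=\min_{B\in\mathfrak B}\Lambda_B(\nu),
\]
with $\min\emptyset=\infty$. By the minimax theorem,
\begin{equation}\label{eq:minmax}
\Lambda_B(\nu)=\min_{(Q^u)_u}\ \max_{e\in\cE}\ \sum_uP_U(u)\,c_e(Q^u,p^u).
\end{equation}
We call $B$ \emph{tight} for $\nu$ if $\Lambda_B(\nu)=\Lambda$.

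For $K=2$, the condition $\Lambda_L(\nu)>\Lambda$ plays the role of weak non-symmetrizability in \cite{Zha20}. The definition displayed there uses one kernel and compares edges related by an automorphism. We use one kernel per edge, compare all edges, and charge the jammer for the most expensive edge.

We now describe when equality can be allowed. Write $p[v{:}h]$ for the assignment obtained from $p$ by adding $h$ at the vertex $v$ alone, and likewise for two vertices.

\begin{definition}[Moves]
A \emph{move at} $p\in\cP$ is a tuple $\mu=(p,k,h,k',h')$, where $k,k'$ are users, possibly equal, and $p_k\pm h$ and $p_{k'}\pm h'$ are probability vectors. Write $\lambda=\lambda_{B,w}$. The move is \emph{flat} for $(B,w)$ if $\lambda(p[v{:}h])+\lambda(p[v{:}{-h}])=2\lambda(p)$ for every vertex $v$ of user $k$, and the same holds for $h'$ at every vertex of user $k'$. Its \emph{gain} is
\[
G_{B,w}(\mu)=\sum_{\substack{(v,v'):\ v\ne v'\\k(v)=k,\ k(v')=k'}}\Big(\frac12\sum_{\xi=\pm1}\lambda\big(p[v{:}\xi h,\ v'{:}\xi h']\big)-\lambda(p)\Big).
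\]
\end{definition}

\begin{definition}[Liftable input laws]
An admissible $\nu$ with $\Lambda_L(\nu)\ge\Lambda$ is \emph{liftable} if there are finitely many moves $\mu_j$ at atoms of $\nu$, weights $\alpha_j>0$ and an admissible $\nu'$ with the following property. For every tight $B$ there is a $w$ attaining $\Lambda_B(\nu)$ for which all the moves are flat and
\begin{equation}\label{eq:lift}
\sum_j\alpha_jG_{B,w}(\mu_j)+\int\lambda_{B,w}\,d\nu'>\Lambda .
\end{equation}
\end{definition}

An admissible law with $\Lambda_L(\nu)>\Lambda$ has no tight configuration, so it is liftable.

\begin{theorem}[Inner bound]\label{thm:inner}
If $\nu$ is liftable, then $\cR(\nu)\subseteq\cC_L^+$.
\end{theorem}

\begin{theorem}[Outer bound]\label{thm:outer}
Let $\cC_{\mathrm{out}}$ be the union of $\cR(\nu)$ over all admissible $\nu$ with $\Lambda_L(\nu)\ge\Lambda$. Then $\cC_L^+\subseteq\cC_{\mathrm{out}}$.
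\end{theorem}

Thus $\cC_L^+=\cC_{\mathrm{out}}$ whenever every admissible $\nu$ with $\Lambda_L(\nu)=\Lambda$ is liftable. The next statement gives a simple test. When one configuration is tight and its optimal symmetrizer at a full-support atom is unique, the test asks only for a nonzero Hessian, of any sign.

\begin{corollary}\label{cor:hess}
Let $\nu$ be admissible with $\Lambda_L(\nu)=\Lambda$, and let $p$ be an atom of full support. For each tight $B$ choose $w_B$ attaining $\Lambda_B(\nu)$, and suppose that the minimizer $Q$ in $\lambda_{B,w_B}(p)$ is unique. If zero is not in the convex hull of the Hessians at $p$ of the functions $\lambda_{B,w_B}\colon\cP\to\mathbb R$, then $\nu$ is liftable, and so $\cR(\nu)\subseteq\cC_L^+$.
\end{corollary}

For the binary channel no liftability hypothesis is needed. Describe an atom by $a_k=1-2p_k(1)$.

\begin{theorem}[Binary modulo-additive AVMAC]\label{thm:binary}
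Let $K=2$ and $z=x_1\oplus x_2\oplus s$, with Hamming weight costs, $0<\Gamma_1,\Gamma_2\le\frac12$ and $0<\Lambda<\frac12$. Put
\[
\Lambda_\Sigma=\min\{i\Gamma_1+j\Gamma_2:\ i,j\in\mathbb Z_{\ge0},\ (i+1)(j+1)>L\}.
\]
If $\Lambda\ge\Lambda_\Sigma$, then $\cC_L^+$ is empty. If $\Lambda<\Lambda_\Sigma$, then $\cC_L^+$ is the union of $\cR(\nu)$ over the admissible $\nu$ that satisfy
\begin{equation}\label{eq:bin}
\int|a_1|^i|a_2|^j\,d\nu\le1-2\Lambda\qquad\text{whenever }(i+1)(j+1)>L .
\end{equation}
\end{theorem}

\begin{example}[An achievable threshold]
Take $L=2$, $\Gamma_1=\Gamma_2=\Gamma<\frac12$ and $\Lambda=2\Gamma(1-\Gamma)$. By Jensen's inequality, every admissible law has $\int a_k^2\,d\nu\ge(1-2\Gamma)^2=1-2\Lambda$, with equality only if $a_k\equiv1-2\Gamma$. So no admissible law has $\Lambda_L(\nu)>\Lambda$, and the strict condition yields no positive rate pair. Yet $\cC_2^+$ consists of all positive pairs with
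\[
R_1,R_2\le H_2(\Gamma*\Lambda)-H_2(\Lambda),\qquad R_1+R_2\le H_2(\Lambda*\Lambda)-H_2(\Lambda).
\]
\end{example}

\begin{example}[An unachievable threshold]\label{ex:no}
Take $L=3$, $\Gamma_1=\Gamma_2=0.05$ and $\Lambda=0.1$. The law with equiprobable atoms $(a_1,a_2)=(0.8,1)$ and $(1,0.8)$ is admissible, satisfies \eqref{eq:bin} and has $\cR(\nu)\ne\emptyset$. But $\Lambda=\Lambda_\Sigma$, so $\cC_3^+$ is empty. Hence liftability in Theorem~\ref{thm:inner} cannot be replaced by $\Lambda_L(\nu)\ge\Lambda$.
\end{example}

Finally, consider the Gaussian AVMAC of Sec.~\ref{sec:gauss}, with user powers $P_k>0$, jammer power $N>0$ and noise variance $\sigma^2>0$. For $\emptyset\ne A\subseteq[K]$ let
\[
N_L(A)=\min\Big\{\sum_{k\in A}d_kP_k:\ d_k\in\mathbb Z_{\ge0},\ \prod_{k\in A}(d_k+1)>L\Big\}.
\]

\begin{theorem}[Gaussian AVMAC]\label{thm:gauss}
A nonzero $R\in\mathbb R_{\ge0}^K$ with support $A_R$ is achievable if and only if
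\begin{equation}\label{eq:gmac}
\sum_{k\in A}R_k\le\frac12\log\Big(1+\frac{\sum_{k\in A}P_k}{N+\sigma^2}\Big)\qquad\text{for all }A\subseteq[K],
\end{equation}
and, in addition, $N<N_1(A_R)$ if $L=1$, or $N\le N_L(A_R)$ if $L\ge2$.
\end{theorem}

\begin{example}\label{ex:gauss}
For $K=1$, $L\ge2$ and $N=LP$, the capacity is $\frac12\log(1+P/(N+\sigma^2))$. For $K=2$, $L=3$, $P_1=P_2=1$ and $N=2.5$, we have $N_3(\{1,2\})=2$. No pair of positive rates is achievable, although $LP_1,LP_2>N$.
\end{example}

\section{Notation}\label{sec:notation}
Logarithms are to base $2$, $H_2$ is the binary entropy, and $a*b=a(1-b)+b(1-a)$. The simplex on a finite set $\cX$ is $\Delta(\cX)$. Length-$n$ sequences are underlined, except in Sec.~\ref{sec:gauss}, and $\vx(t)$ is the $t$-th letter. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

We take the sets $\cM_k$ to be disjoint and regard a tuple $m\in\cM$ as a set of $K$ messages. A \emph{partial tuple} is a subset of a tuple, possibly empty. The codewords of $m$ are denoted by $\vx_m$. Asymptotic notation refers to $n\to\infty$ unless stated otherwise.

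\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Standard facts.}
We use the following.
\begin{itemize}
\item There are polynomially many types. If the letters of $\vx$ are drawn independently through a kernel $V$ from a fixed $\vy$, then a joint type $T$ has probability at most $2^{-nD(T\|T_YV)}$.
\item If two laws of $(Y,Z)$ are at $\ell_1$ distance $\beta<1$, their values of $H(Z|Y)$ differ by at most $4\beta\log|\cZ|+2H_2(\beta)$, whatever the alphabet of $Y$ \cite{AF04}.
\item Let $F(\psi,\pi)$ be affine in each variable on a product of convex sets. If the first set is compact and $F$ is continuous in $\psi$, then $\min_\psi\sup_\pi F=\sup_\pi\min_\psi F$ \cite{Sio58}.
\end{itemize}

Let $I_A(p,q)$ denote $I(X_A;Z|X_{A^c})$ for inputs $p\in\cP$ and an independent state with law $q$. It is convex in $q$, so Lagrange duality gives
\begin{equation}\label{eq:dual}
I_A(\nu)=\max_{0\le\gamma\le\log|\cZ|/(\Lambda-\min g)}\Big\{\int\min_q\big[I_A(p,q)+\gamma\,\E_qg\big]\,d\nu(p)-\gamma\Lambda\Big\}.
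\end{equation}
Hence $I_A$ is jointly continuous in $\Lambda$ and in $\nu$, under weak convergence. Each $\Lambda_B$ is also continuous in $\nu$.

\medskip\noindent\textbf{Random codebooks.}
The remaining lemmas of this section apply to both the finite and the Gaussian channel. The first is a form of the deletion method \cite{JR04}.

\begin{lemma}\label{lem:del}
Let $F=\sum_iY_i$ be a finite sum, where $Y_i\ge0$ is a function of the members of an independent family indexed by a set $\cV_i$ of size at most $d$. Let $t>0$ and $r\in\mathbb Z_{>0}$. With probability at least $1-(\E F/t)^r$, some set $\cD$ of at most $dr$ indices satisfies $\sum_{i:\,\cV_i\cap\cD=\emptyset}Y_i<t$.
\end{lemma}
\begin{proof}
Let $F_r$ be the sum of $Y_{i_1}\cdots Y_{i_r}$ over sequences with pairwise disjoint index sets. Independence gives $\E F_r\le(\E F)^r$. If no such $\cD$ exists, summing over the last factor gives $F_r\ge tF_{r-1}\ge\dots\ge t^r$. Apply Markov's inequality.
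\end{proof}

In the next two lemmas all codewords are independent, and $2^{\eta n}\le M_k\le2^{an}$ for constants $a,\eta>0$.

\begin{lemma}\label{lem:avg}
Let $y$ range over at most $2^{an}$ values. Let $\phi_{y,m}\in[0,1]$ be a function of $\vx_m$ with $\E\phi_{y,m}\le2^{-\eta n}$. With probability $1-o(1)$, we have $|\cM|^{-1}\sum_m\phi_{y,m}\le2\cdot2^{-\eta n/2}$ for every $y$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:del} with $t=2^{-\eta n/2}$ and $r>2a/\eta$, and a union bound over $y$. The tuples meeting $\cD$ form a fraction at most $Kr2^{-\eta n}$ of $\cM$.
\end{proof}

A \emph{test} declares a tuple $m$ \emph{plausible} or not for an output $\vz$, as a function of $(m,\vx_m,\vz)$. For a set $\cD$ of messages, let $\cG(\cD)$ be the event that the transmitted tuple $m$ is plausible and every plausible tuple is contained in $m\cup\cD$.

\begin{lemma}[Few decoys]\label{lem:decoy}
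Let $\cS_n$ be a set of at most $2^{an}$ state sequences. Assume the following for every $m$ and all large $n$.
\begin{enumerate}
\item[(T1)] For $\vs\in\cS_n$, the probability over $\vx_m$ and the channel that $m$ is not plausible for its own output is at most $2^{-\eta n}$.
\item[(T2)] For every $A\ne\emptyset$, every $\vz$, and every value of the codewords of $m$ outside $A$, the probability that $m$ is plausible for $\vz$ is at most $2^{-\eta n}/\prod_{k\in A}M_k$.
\end{enumerate}
There is an $\ell=\ell(K,a,\eta)$ such that, with probability $1-o(1)$ over the codebooks, each $\vs\in\cS_n$ has a set $\cD(\vs)$ of at most $\ell$ messages for which $\cG(\cD(\vs))$ fails under $\vs$ with probability at most $2^{-\eta n/3}$.
\end{lemma}
\begin{proof}
Fix $\vs$ and a partial tuple $b$. Let $Y_{m,m'}$ be $|\cM|^{-1}$ times the channel probability that $m'$ is plausible when $m$ is sent. Let $F_{\vs,b}$ be the sum of $Y_{m,m'}$ over the pairs with
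\[
m\cap b=\emptyset,\qquad b\subseteq m',\qquad m'\not\subseteq m\cup b .
\]
Group these pairs by the set $A$ of users at which $m'$ lies outside $m\cup b$. For given $m$ and $A$ there are at most $\prod_{k\in A}M_k$ choices of $m'$, and their codewords at $A$ are independent of the output. So (T2) gives $\E[F_{\vs,b}\mid\vx_b]\le2^K2^{-\eta n}$.

Apply Lemma~\ref{lem:del} conditionally on $\vx_b$, with $t=2^{-\eta n/2}$ and $r>2a(K+1)/\eta$. By a union bound, with probability $1-o(1)$ every pair $(\vs,b)$ has a set $\cD(\vs,b)$ of at most $2Kr$ messages with this property: the terms of $F_{\vs,b}$ for which $(m\cup m')\setminus b$ avoids $\cD(\vs,b)$ sum to less than $2^{-\eta n/2}$. Call these terms \emph{surviving}.

Put $\cD_0=\emptyset$ and $\cD_{i+1}=\cD_i\cup\bigcup_{b\subseteq\cD_i}\cD(\vs,b)$. Let $\cD(\vs)=\cD_K$. Its size is at most some $\ell$ depending only on $K$ and $r$.

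Suppose that $m$ avoids $\cD_K$ and $m'\not\subseteq m\cup\cD_K$. The $K+1$ nested sets $m'\cap\cD_i$ have size at most $K-1$. Hence two consecutive ones coincide, say $b=m'\cap\cD_i=m'\cap\cD_{i+1}$. Then $(m,m')$ is a surviving term of $F_{\vs,b}$. Applying Lemma~\ref{lem:avg} to (T1), we bound the probability that $\cG(\cD(\vs))$ fails by
\[
2\cdot2^{-\eta n/2}+\ell\,2^{-\eta n}+2^\ell\,2^{-\eta n/2}\le2^{-\eta n/3}.\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Channel coding.}
The next lemma turns the absence of a good decoder into an attack. It uses the familiar device of drawing independent samples from a posterior distribution. The essential point is that $C_0$ depends on the code only through $\ell$.

\begin{lemma}[Coupling]\label{lem:couple}
Fix $\eps>0$ and a sequence of codebooks and tests with $M_k\to\infty$. Suppose that each feasible $\vs$ has a set $\cD(\vs)$ of at most $\ell$ messages such that $\cG(\cD(\vs))$ has probability $1-o(1)$ under $\vs$, uniformly in $\vs$. There is a $C_0=C_0(\eps,K,L,\ell)$ such that, for each large $n$, either some decoder has error at most $\eps$, or the following holds.

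There are a configuration $B$ and jointly distributed messages $(m_v)_{v\in\cV}$, feasible states $(\vS_e)_{e\in\cE}$ and an output $\vZ$ such that, for every edge $e$,
\begin{equation}\label{eq:dom}
\operatorname{Law}(m_\cV,\vS_e,\vZ)\le C_0\,\PP_e .
\end{equation}
Here $\PP_e$ is a probability measure under which $m_e$ is uniform on $\cM$ and independent of $(\vS_e,m_{\cV\setminus e})$, and, given all of these, $\vZ$ is the channel output for $\vx_{m_e}$ and $\vS_e$.
\end{lemma}
\begin{proof}
Suppose that no decoder has error at most $\eps$. A \emph{fractional decoder} is a function $\psi(m|\vz)\in[0,1]$ with $\sum_m\psi(m|\vz)\le L$. Its loss is $1-\psi(m|\vz)$. The list $\{m:\psi(m|\vz)>L/(L+1)\}$ has at most $L$ elements, and its error indicator is at most $L+1$ times the loss. So every $\psi$ has worst-case expected loss at least $\eps/(L+1)$.

Fractional decoders form a compact convex set on which the expected loss is continuous. In the Gaussian case we use the weak-$*$ topology of $L^\infty$, which applies because the output has a density. By the minimax theorem, some finitely supported law $\pi$ on feasible states gives every $\psi$ expected loss at least $\eps'=\eps/(2L+2)$.

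Draw the state from $\pi$, a uniform tuple, and the output $\vZ$. Let $\beta(\vZ)$ be the posterior mass outside the $L$ most likely tuples. Then $\E\beta(\vZ)\ge\eps'$. Given $\vZ$, draw $L+1$ independent samples $(m^{(j)},\vS^{(j)})$ from the posterior of the tuple and the state. The tuples are distinct with probability at least $\E\beta(\vZ)^L\ge(\eps')^L$.

Each triple $(m^{(j)},\vS^{(j)},\vZ)$ has the original law. So, with probability $1-o(1)$, each satisfies $\cG(\cD(\vS^{(j)}))$. There are at most $(L+1)^{K(L+1)}$ patterns of equalities among the coordinates of the tuples. Hence there is an event $\mathcal H$, of probability at least
\[
c=\tfrac12(\eps')^L(L+1)^{-K(L+1)},
\]
on which the tuples are distinct, all these events hold, and the pattern is fixed. The pattern is a configuration $B$ whose edges are the samples. Condition on $\mathcal H$.

On $\mathcal H$ all the tuples are plausible. Therefore $m_v\in\cD(\vS_e)$ whenever $v\notin e$. The conditional law of $(m_\cV,\vS_e,\vZ)$ is thus at most
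\[
c^{-1}\,\pi(\vs)\,|\cM|^{-1}\,W^{\otimes n}(d\vz\,|\,\vx_{m_e},\vs)\prod_{v\notin e}\mathbf 1\{m_v\in\cD(\vs)\}.
\]
Enlarge $\cD(\vs)$ to contain exactly $\ell$ messages of each user. Under $\PP_e$, draw $\vS_e$ from $\pi$ and, independently for each $v\notin e$, draw $m_v$ uniformly from $\cD(\vS_e)\cap\cM_{k(v)}$. Then \eqref{eq:dom} holds with $C_0=\ell^{KL}/c$.
\end{proof}

The converses use the usual symmetrization argument \cite{CN88,Hug97,Cai16} in the following form, in which isolated vertices are permitted.

\begin{lemma}[Spoofing]\label{lem:spoof}
Fix a configuration $B$ and a sequence of codes with $M_k\to\infty$ for each user that has at least two vertices. For each user take a subcode of relative size at least a constant $\kappa>0$. Draw the messages $m_v$ independently and uniformly from these subcodes. Suppose that for each edge $e$ a random state $\vS_e$ is generated from $m_{\cV\setminus e}$, and that:
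\begin{enumerate}
\item given $m_\cV$, the law of the output for $\vx_{m_e}$ and $\vS_e$ does not depend on $e$;
\item each $\vS_e$ is infeasible with probability at most $1/(2L+2)$.
\end{enumerate}
Then the error is at least $\kappa^K/(2L+2)-o(1)$.
\end{lemma}
\begin{proof}
Draw the output from the common law. With probability $1-o(1)$ the $L+1$ tuples $m_e$ are distinct, and then the decoder omits one of them. So some edge is omitted with probability at least $1/(L+1)-o(1)$. For this edge, discard the event that $\vS_e$ is infeasible. Since $\vS_e$ is independent of $m_e$, some feasible state causes error at least $1/(2L+2)-o(1)$ on the product of the subcodes.
\end{proof}

\section{List decoding oblivious AVMACs with input and state constraints}\label{sec:discrete}
A \emph{cluster system} with $J$ clusters consists of a distribution $P_U>0$ on a finite set $\cU$ and full-support distributions $p^u_{k,\theta}\in\Delta(\cX_k)$, for $u\in\cU$, $k\in[K]$ and $\theta\in[J]$. We fix a sequence $\vu$ whose type tends to $P_U$. Each $M_k$ is a multiple of $J$, and the messages of each user carry labels in $[J]$ in equal numbers.

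\subsection{Decoding rules}
Fix $\zeta>0$. A tuple $m$ with labels $(\theta_k)_k$ is plausible for $\vz$ if there is a feasible $\vs$ such that the joint type $T$ of $(\vu,\vx_m,\vs,\vz)$ satisfies
\begin{equation}\label{eq:test}
D\Big(T\ \Big\|\ T_{US}\cdot\prod_kp_{k,\theta_k}\cdot W\Big)\le\zeta .
\end{equation}
This is the typicality test of \cite{CN88}, adapted to the labels. The final list will be supplied by Lemma~\ref{lem:couple}.

\subsection{Codebook construction}
Each ordered pair of clusters receives time slots of its own, in which only these two clusters are correlated. The gain is related to the fact that codes of bounded size can exceed a Plotkin-type threshold; see \cite{ABP19}.

\begin{lemma}\label{lem:system}
Let $\nu$ be liftable, $J\ge2$ and $\delta>0$. There is a cluster system with $J$ clusters such that:
\begin{enumerate}
\item[(a)] $\sum_uP_U(u)\,\E_{p^u_{k,\theta}}f_k<\Gamma_k$ for all $k$ and $\theta$;
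\item[(b)] for all labels $(\theta_k)_k$ and all $A$, the input law with atoms $(p^u_{k,\theta_k})_k$ has $I_A\ge I_A(\nu)-\delta$;
\item[(c)] for each $B\in\mathfrak B$ there is a $w$ such that every injective $\theta\colon\cV\to[J]$ satisfies
\[
\sum_uP_U(u)\,\lambda_{B,w}\big((p^u_{k(v),\theta(v)})_v\big)>\Lambda .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau>0$ be small. Start with all clusters following $(1-\tau)\nu+\tau\nu'$. For each move $\mu_j=(p,k,h,k',h')$, each ordered pair $(i,i')$ of distinct labels and each sign $\xi$, split a slot of weight $\tau\alpha_j/2$ off the atom $p$. In this slot, cluster $i$ of user $k$ uses $p_k+\xi h$, and cluster $i'$ of user $k'$ uses $p_{k'}+\xi h'$. All other clusters follow $p$.

The two signs cancel in the input costs, so (a) holds with $\le$. As $\tau\to0$, the laws in (b) converge to $\nu$. Thus, for small $\tau$, (b) holds strictly and (c) holds for every $B$ that is not tight.

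Let $B$ be tight, take $w$ from \eqref{eq:lift}, and let $\theta$ be injective. The two slots indexed by $(j,i,i')$ affect at most two vertices. If they affect at most one, flatness shows that together they leave the sum in (c) unchanged. Each ordered pair $(v,v')$ in the definition of $G_{B,w}(\mu_j)$ is affected by exactly one choice of $(i,i')$. The sum in (c) therefore equals
\[
(1-\tau)\Lambda+\tau\int\lambda_{B,w}\,d\nu'+\tau\sum_j\alpha_jG_{B,w}(\mu_j)>\Lambda .
\]
Finally, mix every $p^u_{k,\theta}$ with a small amount of a full-support distribution of cost less than $\Gamma_k$. This gives full support and makes (a) strict, while preserving (b) and (c).
\end{proof}

The codewords are drawn independently. A codeword of user $k$ with label $\theta$ has law $\prod_tp^{\vu(t)}_{k,\theta}$, conditioned on meeting the input constraint. By (a), for large $n$ the conditioning multiplies probabilities by at most $2$.

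\subsection{Unambiguity of decoding}
\begin{lemma}\label{lem:unamb}
For a cluster system satisfying (c), there is a $\zeta'>0$ such that no configuration $B$, injective $\theta\colon\cV\to[J]$ and law $T$ of $(U,X_\cV,(S_e)_e,Z)$ satisfy $\|T_U-P_U\|_1\le\zeta'$ and, for every edge $e$,
\begin{equation}\label{eq:unamb}
\E g(S_e)\le\Lambda,\qquad
D\Big(T_{UX_\cV S_eZ}\ \Big\|\ T_{UX_{\cV\setminus e}S_e}\cdot\prod_{v\in e}p_{k(v),\theta(v)}\cdot W\Big)\le\zeta' .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise, compactness and Pinsker's inequality give such a triple with $\zeta'=0$. Every vertex lies in an edge. Hence, given $U=u$, each $X_v$ has law $p^u_{k(v),\theta(v)}$ and is independent of $X_{\cV\setminus\{v\}}$. So $X_\cV$ has a product law of full support.

Put $Q^u_e(s|x_{\cV\setminus e})=T(S_e=s\mid u,x_{\cV\setminus e})$. For every $e$,
\[
T(z\mid u,x_\cV)=\sum_sW(z|x_e,s)\,Q_e^u(s|x_{\cV\setminus e}).
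\]
Thus each $Q^u$ is a symmetrizer, and $B\in\mathfrak B$. The sum in (c) is then at most $\sum_ew_e\E g(S_e)\le\Lambda$, a contradiction.
\end{proof}

\subsection{Achievability}
\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Fix $R\in\cR(\nu)$, $\eps>0$ and $0<\delta<\frac14\min\{\eps,R_1,\dots,R_K\}$. For a number $J$ to be chosen, take the system of Lemma~\ref{lem:system} and set $M_k=J\lceil2^{n(R_k-3\delta)}\rceil$.

Choose $\zeta$ so that the two distributions in \eqref{eq:test} give values of $I(X_A;Z|X_{A^c},U)$ within $\delta$ of each other, for all $A$. By Pinsker's inequality and the continuity bound for conditional entropy, $\zeta$ can be chosen in terms of $\delta$ and $|\cZ|$ alone. Put $\eta=\frac12\min\{\delta,\zeta\}$.

The true state violates \eqref{eq:test} with probability at most $2^{-n(\zeta-o(1))}$. This gives (T1), with $\cS_n$ the set of all feasible states.

If $m$ is plausible, then by (b) the type of $(\vu,\vx_m,\vz)$ satisfies
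\[
I_T(X_A;Z|X_{A^c},U)\ge I_A(\nu)-2\delta-o(1).
\]
When the codewords at $A$ are random and everything else is fixed, a given type has probability at most $2^K2^{-nI_T(X_A;Z|X_{A^c},U)}$. Also $\prod_{k\in A}M_k\le2^{n(I_A(\nu)-3\delta+o(1))}$. This gives (T2).

The constants $\eta$ and $a$ in Lemma~\ref{lem:decoy} do not depend on $J$. Hence neither do $\ell$ and $C_0$. Now fix $J>2C_0K^2(L+1)^2$, and let $\zeta'$ be given by Lemma~\ref{lem:unamb}.

We need one more property of the codebooks. Let $\vy$ consist of a feasible state $\vs$ and at most $KL$ arbitrary words over the input alphabets. Let $\phi_{\vy,m}$ be the channel probability, when $m$ is sent against $\vs$, that the type $T$ of $(\vu,\vy,\vx_m,\vZ)$ has
\[
D\Big(T\ \Big\|\ T_{UY}\cdot\prod_kp_{k,\theta_k}\cdot W\Big)>\zeta' .
\]
Its expectation is exponentially small, and there are exponentially many $\vy$. By Lemma~\ref{lem:avg}, applied with its own constants, with probability $1-o(1)$ the average of $\phi_{\vy,m}$ over $m$ is $o(1)$ uniformly in $\vy$. Fix codebooks with this property and that of Lemma~\ref{lem:decoy}.

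Suppose that $n$ is large and no decoder has error at most $\eps$. Take the coupling of Lemma~\ref{lem:couple}. For distinct vertices $v,v'$, choose an edge $e\ni v$. Under $\PP_e$ the label of $m_v$ is uniform and independent of $m_{v'}$. By \eqref{eq:dom}, the probability that some two labels coincide is at most $C_0|\cV|^2/J<\frac12$.

For each $e$, the property above shows that the joint type of $(\vu,(\vx_{m_v})_v,\vS_e,\vZ)$ violates \eqref{eq:unamb} with $\PP_e$-probability $o(1)$. By \eqref{eq:dom}, the same is true in the coupling. So with positive probability the labels are distinct and \eqref{eq:unamb} holds for all edges. This contradicts Lemma~\ref{lem:unamb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hess}]
A unique minimizer is a vertex of the polytope of symmetrizers, and it remains optimal for assignments near $p$. Hence $\lambda_{B,w_B}$ is affine in each $p_v$ near $p$. Every sufficiently small move at $p$ is therefore flat, and its gain is the Hessian of $\lambda_{B,w_B}|_\cP$ evaluated at $(h,h')$.

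By separation, some linear functional on bilinear forms is positive on all the Hessians. Any such functional is a positive combination of evaluations at pairs $(h,h')$ of arbitrarily small single-user directions, since signs can be absorbed in $h'$. These moves satisfy \eqref{eq:lift} with $\nu'=\nu$.
\end{proof}

\subsection{Converse}
We first pass to subcodes whose letters are nearly pairwise independent. This is a wringing argument \cite{Ahl82}, in the averaged form used in \cite{RT12}.

\begin{lemma}\label{lem:pin}
For every $r\in\mathbb Z_{>0}$, every codebook over $\cX$ has a subcode of relative size at least $\frac12|\cX|^{-r}$ whose uniformly random codeword $X$ satisfies $n^{-2}\sum_{t,t'}I(X(t);X(t'))\le2\log|\cX|/r$.
\end{lemma}
\begin{proof}
Let $X$ be uniform on the whole codebook, and let $t,t_1,\dots,t_r$ be independent uniform positions. By the chain rule,
\[
\sum_{i<r}\E\,I\big(X(t);X(t_{i+1})\mid X(t_1),\dots,X(t_i)\big)\le\log|\cX| .
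\]
So for some $i<r$ and some fixed $t_1,\dots,t_i$, the conditional information averaged over $t,t_{i+1}$ is at most $\log|\cX|/r$. The values of $(X(t_1),\dots,X(t_i))$ with probability below $\frac12|\cX|^{-r}$ have total mass below $\frac12$. One of the other values defines the required subcode.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Let $R\in\cC_L^+$, and take codes with $M_k\ge2^{n(R_k-o(1))}$ and vanishing error. Fix a large $r$, put $\delta_r=r^{-1/8}$, and pass to the subcodes of Lemma~\ref{lem:pin}. Their error still vanishes. Let $p^t_k$ be the law of the $t$-th letter of the $k$-th subcode. Let $\nu_n$ have the equiprobable atoms $p^1,\dots,p^n$. It is admissible.

We claim that $\Lambda_L(\nu_n)\ge\Lambda-\delta_r$ for all large $n$. Otherwise some $B$ violates this for infinitely many $n$. Choose symmetrizers $Q^t$ attaining \eqref{eq:minmax}. Draw the $m_v$ as in Lemma~\ref{lem:spoof}, and generate $\vS_e(t)$ through $Q_e^t$ from the $t$-th letters of the codewords outside $e$, independently over $t$. The output law does not depend on $e$, and $\E g(\vS_e)<\Lambda-\delta_r$.

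The codewords are independent, so the mutual information between two columns of letters is the sum of the corresponding informations over the vertices. By Pinsker's and Jensen's inequalities, $\operatorname{Var}g(\vS_e)\le c\,(r^{-1/2}+n^{-1})$, with $c$ independent of $r$ and $n$. Chebyshev's inequality bounds the probability of infeasibility by $c\,r^{-1/4}+o(1)$. For large $r$ this contradicts Lemma~\ref{lem:spoof}, and the claim follows.

Next let the states be independent with laws $q^t$ of average cost at most $\Lambda-\delta_r$. The state sequence is feasible with probability $1-o(1)$, uniformly in the $q^t$. Fano's inequality for lists gives
\[
\sum_{k\in A}R_k\le\frac1n\sum_tI_A(p^t,q^t)+o(1).
\]
Hence $\sum_{k\in A}R_k\le I_A(\nu_n)+o(1)$, with $I_A$ evaluated at the budget $\Lambda-\delta_r$.

Fix the maximizers $w$ in each $\Lambda_B(\nu_n)$ and $\gamma$ in each instance of \eqref{eq:dual}. By Carath\'eodory's theorem, some law with at most $K+|\mathfrak B|+2^K$ atoms has the same input costs and the same values of the corresponding integrals. Its values of $\Lambda_B$ and $I_A$ are no smaller. Laws with this many atoms form a compact set. Letting $n\to\infty$ and then $r\to\infty$ along subsequences, we obtain an admissible $\nu$ with $\Lambda_L(\nu)\ge\Lambda$ and $R\in\cR(\nu)$.
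\end{proof}

\subsection{The binary modulo-additive channel}
\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Suppose that $i\Gamma_1+j\Gamma_2\le\Lambda$ with $(i+1)(j+1)>L$. Take any $L+1$ edges of the complete bipartite graph on $i+1$ and $j+1$ vertices. The states $\vS_e=\bigoplus_{v\notin e}\vx_{m_v}$ are always feasible and all lead to the same output. By Lemma~\ref{lem:spoof}, $\cC_L^+$ is empty.

Now assume $\Lambda<\Lambda_\Sigma$, and put $\rho=1-2\Lambda\in(0,1)$.

\emph{Symmetrizers.} For a symmetrizer, the law of $Z\oplus\bigoplus_{v\in\cV}x_v$ equals that of $S_e\oplus\bigoplus_{v\notin e}x_v$. It does not depend on $x_e$ for any $e$, so it does not depend on $x_\cV$. Thus the symmetrizers are exactly the kernels that add an independent bit, with the same law for all edges, to $\bigoplus_{v\notin e}x_v$. With $a_v=1-2p_v(1)$, this gives
\begin{equation}\label{eq:binlam}
\lambda_{B,w}(\mathbf p)=\frac12\Big(1-\Big|\sum_ew_e\prod_{v\notin e}a_v\Big|\Big).
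\end{equation}
Say that $B$ has \emph{shape} $(i,j)$ if the users have $i+1$ and $j+1$ vertices. The shapes that occur are those with $i,j\le L<(i+1)(j+1)$. Since $|a_k|\le1$, the condition $\Lambda_L(\nu)\ge\Lambda$ is equivalent to \eqref{eq:bin}. Theorem~\ref{thm:outer} gives one inclusion.

For the other inclusion, let $\nu$ be admissible and satisfy \eqref{eq:bin}. Replacing $a_k$ by $|a_k|$ does not increase the input cost and changes neither $\cR(\nu)$ nor \eqref{eq:bin}. So assume $a_k\ge0$. We show that $\nu$ is liftable.

Let $\nu^*$ be the point mass at $a_k^*=1-2\Gamma_k\in[0,1)$. If $L=1$, then $\Lambda<\min_k\Gamma_k$, and \eqref{eq:lift} holds with no moves and $\nu'=\nu^*$. Let $L\ge2$, so that every shape has $i+j\ge2$.

\emph{Moves.} At each atom put $\beta_k=\min\{a_k,1-a_k\}$. For each pair $(k,k')$, take the move in which $h$ changes $a_k$ by $\beta_k$ and $h'$ changes $a_{k'}$ by $-\beta_{k'}$. All values stay in $[0,1]$, where \eqref{eq:binlam} is affine in each $a_v$. So these moves are flat. A pair $(v,v')$ contributes
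\[
\frac12\,\beta_k\beta_{k'}\sum_{e:\ v,v'\notin e}w_e\prod_{v''\notin e\cup\{v,v'\}}a_{v''}\ \ge\ 0
\]
to the gain.

Call a tight shape $(i,j)$ \emph{stiff} if, at every atom with $a_1^ia_2^j>0$, at most one of the $i+j$ factors is less than $1$. A tight shape that is not stiff has positive total gain. It satisfies \eqref{eq:lift}, for any $\nu'$, once the weights are large. It remains to find an admissible $\nu'$ with $\int|a_1|^i|a_2|^j\,d\nu'<\rho$ for all stiff shapes.

\emph{Stiff shapes.} If there is none, take $\nu'=\nu$. Suppose that some stiff shape has $i\ge2$. Then $a_1=1$ wherever $a_1^ia_2^j>0$, and so
\[
\rho=\int a_1^ia_2^j\,d\nu\le\nu(a_1=1)\le\int a_1^L\,d\nu\le\rho .
\]
Hence $a_1\in\{0,1\}$ at every atom, and admissibility gives $a_1^*\le\int a_1\,d\nu=\rho$. Likewise, a stiff shape with $j\ge2$ forces $a_2^*\le\rho$. If either kind exists, take $\nu'=\nu^*$. The integral is then at most $\rho^2<\rho$ for every stiff shape other than $(1,1)$, and it is $a_1^*a_2^*<\rho$ for $(1,1)$.

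The remaining case is that $(1,1)$ is the only stiff shape. Then $L\le3$, so $\Lambda<\Gamma_1+\Gamma_2$. Let $\nu'$ set $a_k=0$ on a fraction $2\Gamma_k$ of the time and $a_k=1$ elsewhere, with the two zero sets overlapping as little as possible. Then $\int a_1a_2\,d\nu'=\max\{0,1-2\Gamma_1-2\Gamma_2\}<\rho$.

So $\nu$ is liftable, and Theorem~\ref{thm:inner} completes the proof.
\end{proof}

\section{List decoding Gaussian AVMACs}\label{sec:gauss}
\subsection{Model}
The output is $z=\sum_kx_k+s+g\in\mathbb R^n$, where $g\sim\mathcal N(0,\sigma^2I)$. Codewords satisfy $\|x_k\|^2\le nP_k$, and a state is feasible if $\|s\|^2\le nN$. The other definitions are as in Sec.~\ref{sec:problem}. This section proves Theorem~\ref{thm:gauss}.

\subsection{Code design}
The jammer can now reduce its power by subtracting a vector from the sum of the spoofed codewords. With $J$ nearly orthogonal cluster centers, this saves an amount of order $1/J$. We therefore need centers for which most inner products are positive and much larger than $1/J$. We obtain them from the affine part of the polarity graph of Erd\H{o}s and R\'enyi \cite{ER62}.

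\begin{lemma}\label{lem:centers}
Let $q$ be prime and $J=q^2$. There are unit vectors $c_\theta\in\mathbb R^J$, $\theta\in[J]$, such that:
\begin{enumerate}
\item[(a)] for each $\theta'$, all but at most $q+1$ values of $\theta$ satisfy $\langle c_\theta,c_{\theta'}\rangle=\frac12q^{-3/2}$;
\item[(b)] $\sum_\theta\langle c_\theta,y\rangle^2\le2\|y\|^2$ for every $y\in\mathbb R^J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index by $\mathbb F_q^2$. Let $\mathbf A$ be the $0/1$ matrix that joins $(\alpha,\beta)$ to $(\alpha',\beta')$ when $\beta+\beta'=\alpha\alpha'$. Its row sums are $q$. Two distinct points have one common neighbor if $\alpha\ne\alpha'$ and none otherwise. Writing $\mathbf E_d$ for the $d\times d$ all-ones matrix, we get
\[
\mathbf A^2=\mathbf E_J+q\mathbf I-\mathbf I_q\otimes\mathbf E_q .
\]
So $\mathbf H=\mathbf E_J/q-\mathbf A$ satisfies $\mathbf H^2=\mathbf A^2-\mathbf E_J\preceq q\mathbf I$.

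Let $\mathbf H_0$ be $\mathbf H$ with its diagonal set to zero. Then $\|\mathbf H_0\|\le\sqrt q+1\le2\sqrt q$. The matrix $\mathbf I+\mathbf H_0/(2\sqrt q)$ has unit diagonal and spectrum in $[0,2]$. Take vectors with this Gram matrix. Distinct nonadjacent points give (a), and the spectral bound gives (b).
\end{proof}

Let $R$ satisfy the conditions of the theorem. Users of rate zero have one message and send the zero word, so we may assume $A_R=[K]$. Fix $\eps>0$ and rates $0<R_k'<R_k$. Put
\[
V=N+\sigma^2,\qquad P_k'=(1-\delta)P_k,\qquad P_A'=\sum_{k\in A}P_k',\qquad C_A=\tfrac12\log(1+P'_A/V).
\]
Choose $\delta>0$ so small that $\sum_{k\in A}R_k'<C_A-3\delta$ for all $A\ne\emptyset$. If $L=1$, require also $\min_kP_k'>N$.

Let $q$ be a prime to be chosen, $J=q^2$ and $M_k=J\lceil2^{nR_k'}\rceil$. Distribute the labels in $[J]$ equally among the messages. Write each $y\in\mathbb R^n$ as $(\hat y,\tilde y)$, with \emph{head} $\hat y\in\mathbb R^J$ and \emph{tail} $\tilde y\in\mathbb R^{n-J}$.

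A codeword of user $k$ with label $\theta$ has head $\sqrt{n\delta P_k}\,c_\theta$. The tails are independent, with law $\mathcal N(0,P_k'I)$ conditioned on
\[
nP_k'-n^{2/3}\le\|\tilde x\|^2\le nP_k' .
\]
The power constraints hold. The conditioning event has probability tending to $\frac12$, so it multiplies probabilities by at most $3$ for large $n$.

Let $\varphi_V$ be the density of $\mathcal N(0,VI)$ on $\mathbb R^{n-J}$. A tuple with codewords $x_1,\dots,x_K$ is plausible for $z$ if, for all $A\ne\emptyset$,
\[
\imath_A:=\log\frac{\varphi_V(\tilde z-\sum_k\tilde x_k)}{\varphi_{V+P'_A}(\tilde z-\sum_{k\notin A}\tilde x_k)}\ \ge\ n(C_A-\delta).
\]

\subsection{Achievability}
\emph{Few decoys.} If the tails at $A$ are unconditioned Gaussians and everything else is fixed, then $\E2^{\imath_A}=1$. Markov's inequality gives (T2) for any $\eta\le\delta$.

For the transmitted tuple,
\[
\imath_A=(n-J)C_A+\frac{\log e}{2}\bigg(\frac{\|\tilde s+\tilde g+\sum_{k\in A}\tilde x_k\|^2}{V+P_A'}-\frac{\|\tilde s+\tilde g\|^2}{V}\bigg).
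\]
For unconditioned tails and feasible $s$, the bracket has mean at least $-J$. Both squared norms are scaled noncentral chi-square variables. They concentrate exponentially on the scale $n$, uniformly over feasible $s$. So (T1) holds for every feasible state, with an exponent $\eta>0$ that does not depend on $q$. We take $\eta\le\min\{\delta,R_1',\dots,R_K'\}$.

Put $\xi^2=\sigma^2\eta/10$. Apply Lemma~\ref{lem:decoy} to a $\xi\sqrt n$-net $\cS_n$ of the feasible ball, of size at most $(1+2\sqrt N/\xi)^n$. For a feasible $s$, put $\cD(s)=\cD(s_0)$, where $s_0$ is a nearest net point. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\[
\Pr{}_s\big(\cG(\cD(s_0))^c\big)\le\Pr{}_{s_0}\big(\cG(\cD(s_0))^c\big)^{1/2}e^{n\xi^2/(2\sigma^2)}\le2^{-\eta n/6}e^{\eta n/20}=o(1).
\]
Thus Lemma~\ref{lem:couple} applies, and $C_0$ does not depend on $q$.

Let $\Sigma_k$ be the average of $\tilde x\tilde x^{\mathsf T}$ over the codewords of user $k$. Its squared Frobenius norm is the average of $\langle\tilde x,\tilde x'\rangle^2$ over all pairs of these codewords, which has expectation $O(n)$. We may therefore fix codebooks for which also $\|\Sigma_k\|\le n^{3/4}$ for all $k$. For a uniform codeword $x$ and an independent vector $y$ with $\E\|y\|^2=O(n)$, it follows that
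\begin{equation}\label{eq:orth}
\E\langle\tilde x,\tilde y\rangle^2=O(n^{7/4}).
\end{equation}

\emph{Ruling out the coupling.} Suppose that, for arbitrarily large $n$, no decoder has error at most $\eps$. Take the coupling of Lemma~\ref{lem:couple}, and let $x_v$ and $\theta_v$ be the codeword and label of $m_v$. Put
\[
T=Z-\sum_{v\in\cV}x_v,\qquad g_e=Z-S_e-\sum_{v\in e}x_v .
\]
Under $\PP_e$, the vector $g_e$ is Gaussian noise independent of the messages and the state. Moreover $T=S_e+g_e-\sum_{v\notin e}x_v$ is independent of $m_e$, and $\E\|T\|^2=O(n)$.

Consequently, if $e\ni v$, then under $\PP_e$ the message $m_v$ is uniform and independent of $(T,m_{\cV\setminus\{v\}})$. We apply \eqref{eq:dom} to each vertex with such an edge. By \eqref{eq:orth}, in the coupling,
\begin{equation}\label{eq:small}
\langle\tilde x_v,\tilde T\rangle=o(n),\qquad\langle\tilde x_v,\tilde x_{v'}\rangle=o(n)\quad(v\ne v')
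\end{equation}
in probability. By Lemma~\ref{lem:centers} and Markov's inequality, the conditions
\begin{equation}\label{eq:head}
\langle c_{\theta_v},c_{\theta_{v'}}\rangle=\tfrac12q^{-3/2}\quad(v\ne v'),\qquad
|\langle c_{\theta_v},\hat T\rangle|\le q^{-7/8}\|\hat T\|\quad(v\in\cV)
\end{equation}
fail with probability at most $C_0(2|\cV|^2q^{-1}+2|\cV|q^{-1/4})$. Since $|\cV|\le K(L+1)$, we can fix $q$ so large that this is below $\frac12$ and
\[
\gamma:=q^{-3/2}\min_kP_k-q^{-7/4}(KL)^2\max_kP_k>0 .
\]

Fix any edge $e$. Let user $k$ have $d_k+1$ vertices, so that $d_k\le L<\prod_k(d_k+1)$. Put
\[
y=\sum_{v\notin e}x_v,\qquad P_B=\sum_kd_kP_k\ \ge\ N_L([K]).
\]
Then $S_e=T+y-g_e$. By \eqref{eq:dom} for this edge, $\|\hat g_e\|=O(1)$ and $\langle\tilde g_e,\tilde y\rangle=o(n)$ in probability. Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:tail}
\|\tilde S_e\|^2\ge2\langle\tilde S_e,\tilde y\rangle-\|\tilde y\|^2
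=\|\tilde y\|^2+2\langle\tilde T-\tilde g_e,\tilde y\rangle=n(1-\delta)P_B+o(n).
\end{equation}
For $L=1$ we have $(1-\delta)P_B\ge\min_kP'_k>N$, which contradicts the feasibility of $S_e$.

Let $L\ge2$. Then $\sum_kd_k\ge2$, so at least two vertices lie outside $e$. On the event \eqref{eq:head},
\[
\|\hat y\|^2\ge n\delta\big(P_B+q^{-3/2}\min_kP_k\big),\qquad
|\langle\hat T,\hat y\rangle|\le q^{-7/8}KL\sqrt{n\delta\max_kP_k}\;\|\hat T\| .
\]
Completing the square in $\|\hat T\|$ gives $\|\hat T+\hat y\|^2\ge n\delta(P_B+\gamma)$. Since $\hat T+\hat y=\hat S_e+\hat g_e$ and $\|\hat S_e\|\le\sqrt{nN}$, we get $\|\hat S_e\|^2\ge n\delta(P_B+\gamma)-o(n)$. Adding \eqref{eq:tail}, with probability at least $\frac12-o(1)$,
\[
\|S_e\|^2\ge n(P_B+\delta\gamma)-o(n)>nN .
\]
This again contradicts feasibility. So for all large $n$ some decoder has error at most $\eps$. As $\eps$ and $R'$ were arbitrary, $R$ is achievable.

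\subsection{Converse}
Let $R\ne0$ be achievable. An i.i.d.\ Gaussian state of variance $N'<N$ is feasible with probability $1-o(1)$. Fano's inequality for lists and the independence of the users give \eqref{eq:gmac} with $N'$ in place of $N$. Let $N'\uparrow N$.

If $L=1$ and $N\ge N_1(A_R)=\min_{k\in A_R}P_k$, the jammer sends a uniform codeword of a user attaining the minimum. This state is always feasible, and Lemma~\ref{lem:spoof} gives a contradiction.

It remains to exclude $N>N_L(A_R)$. As in \cite{HK19,Zha20}, the jammer recenters the spoofed codewords. We find the centers with the following lemma.

\begin{lemma}\label{lem:cov}
Let $0<\xi<P$. Every codebook in the ball of radius $\sqrt{nP}$ has a subcode of relative size at least $\kappa(\xi,P)>0$ whose covariance matrix has norm at most $\xi n$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean of the current subcode. Suppose that a unit vector $y$ has $\E\langle x-\bar x,y\rangle^2>\xi n$. Since $|\langle x-\bar x,y\rangle|\le2\sqrt{nP}$, we have $\E|\langle x-\bar x,y\rangle|\ge\xi\sqrt n/(2\sqrt P)$.

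Split the subcode by the sign of $\langle x-\bar x,y\rangle$, and let $\bar x'$ be the mean of the part containing $x$. With $\beta=\xi^2/(8P^2)$,
\[
\E\|\bar x'\|^2-\|\bar x\|^2=\E\|\bar x'-\bar x\|^2\ge\big(\E|\langle x-\bar x,y\rangle|\big)^2\ge2\beta nP .
\]
As $\|\bar x'\|^2\le nP$, some part of relative size at least $\beta$ increases the squared norm of the mean by at least $\beta nP$. Pass to that part. The process stops within $1/\beta$ steps, so $\kappa=\beta^{1/\beta}$ suffices.
\end{proof}

Choose $(d_k)$ attaining $N_L(A_R)$, with $d_k=0$ outside $A_R$. Give user $k$ exactly $d_k+1$ vertices, and take any $L+1$ edges. Apply Lemma~\ref{lem:cov} to each codebook, and let $\bar x_k$ be the means of the subcodes. Draw the $x_v$ independently from the subcodes and set
\[
S_e=\sum_{v\notin e}(x_v-\bar x_{k(v)}).
\]
The output is $\sum_{v\in\cV}x_v-\sum_kd_k\bar x_k+g$ for every $e$.

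In the expansion of $\|S_e\|^2$, a diagonal term satisfies
\[
\|x_v-\bar x_{k(v)}\|^2\le nP_{k(v)}-2\langle x_v-\bar x_{k(v)},\bar x_{k(v)}\rangle .
\]
This inner product and every cross term have second moment at most $\xi n^2\max_kP_k$. Since $\sum_kd_kP_k<N$, Chebyshev's inequality shows that $S_e$ is infeasible with probability at most $c\,\xi$, where $c$ is independent of $n$ and $\xi$. For small $\xi$, Lemma~\ref{lem:spoof} bounds the error away from zero. This completes the proof of Theorem~\ref{thm:gauss}.

\section{Open questions and future directions}\label{sec:open}
\begin{itemize}
\item We do not classify the thresholds of every finite AVMAC. The bounds can differ when a threshold law is not liftable, and Example~\ref{ex:no} shows that the outer bound can then be loose. Is there a finite criterion that covers all channels?
\item For finite alphabets we considered only tuples of positive rates.
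\item Our codes use more clusters as the target error decreases, and we give no rate of decay for the error at a threshold. The best possible decay, and efficient decoding, remain to be studied.
\end{itemize}

\begin{thebibliography}{PS19b}
\bibitem[ABP19]{ABP19} N. Alon, B. Bukh, and Y. Polyanskiy. List-decodable zero-rate codes. \emph{IEEE Trans. Inf. Theory}, 65(3), 2019.
\bibitem[AC99]{AC99} R. Ahlswede and N. Cai. Arbitrarily varying multiple-access channels. I. Ericson's symmetrizability is adequate, Gubner's conjecture is true. \emph{IEEE Trans. Inf. Theory}, 45(2):742--749, 1999.
\bibitem[AF04]{AF04} R. Alicki and M. Fannes. Continuity of quantum conditional information. \emph{J. Phys. A}, 37:L55--L57, 2004.
\bibitem[Ahl82]{Ahl82} R. Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. \emph{J. Combin. Inform. System Sci.}, 7(3), 1982.
\bibitem[BBT60]{BBT60} D. Blackwell, L. Breiman, and A. J. Thomasian. The capacities of certain channel classes under random coding. \emph{Ann. Math. Statist.}, 31(3):558--567, 1960.
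\bibitem[BNP95]{BNP95} V. Blinovsky, P. Narayan, and M. Pinsker. Capacity of the arbitrarily varying channel under list decoding. \emph{Probl. Inf. Transm.}, 31(2):99--113, 1995.
\bibitem[Cai16]{Cai16} N. Cai. List decoding for arbitrarily varying multiple access channel revisited: List configuration and symmetrizability. \emph{IEEE Trans. Inf. Theory}, 62(11):6095--6110, 2016.
\bibitem[CN88]{CN88} I. Csisz\'ar and P. Narayan. The capacity of the arbitrarily varying channel revisited: Positivity, constraints. \emph{IEEE Trans. Inf. Theory}, 34:181--193, 1988.
\bibitem[CN91]{CN91} I. Csisz\'ar and P. Narayan. Capacity of the Gaussian arbitrarily varying channel. \emph{IEEE Trans. Inf. Theory}, 37(1):18--26, 1991.
\bibitem[ER62]{ER62} P. Erd\H{o}s and A. R\'enyi. On a problem in the theory of graphs (in Hungarian). \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 7, 1962.
\bibitem[GH95]{GH95} J. A. Gubner and B. L. Hughes. Nonconvexity of the capacity region of the multiple-access arbitrarily varying channel subject to constraints. \emph{IEEE Trans. Inf. Theory}, 41(1), 1995.
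\bibitem[HK19]{HK19} F. Hosseinigoki and O. Kosut. List-decoding capacity of the Gaussian arbitrarily-varying channel. \emph{Entropy}, 21(6):575, 2019.
\bibitem[Hug97]{Hug97} B. L. Hughes. The smallest list for the arbitrarily varying channel. \emph{IEEE Trans. Inf. Theory}, 43(3):803--815, 1997.
\bibitem[JR04]{JR04} S. Janson and A. Ruci\'nski. The deletion method for upper tail estimates. \emph{Combinatorica}, 24(4), 2004.
\bibitem[Nit13]{Nit13} S. Nitinawarat. On the deterministic code capacity region of an arbitrarily varying multiple-access channel under list decoding. \emph{IEEE Trans. Inf. Theory}, 59(5), 2013. arXiv:1006.2498.
\bibitem[PS19a]{PS19a} U. Pereg and Y. Steinberg. The capacity region of the arbitrarily varying MAC: With and without constraints. arXiv:1901.00939, 2019.
\bibitem[PS19b]{PS19b} U. Pereg and Y. Steinberg. The arbitrarily varying channel with colored Gaussian noise. arXiv:1901.00929, 2019.
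\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.
\bibitem[SG12]{SG12} A. D. Sarwate and M. Gastpar. List-decoding for the arbitrarily varying channel under state constraints. \emph{IEEE Trans. Inf. Theory}, 58(3):1372--1384, 2012.
\bibitem[Sio58]{Sio58} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8(1):171--176, 1958.
\bibitem[Zha20]{Zha20} Y. Zhang. List decoding for oblivious arbitrarily varying MACs: Constrained and Gaussian. arXiv:2001.03049, 2020.
\bibitem[ZJB20]{ZJB20} Y. Zhang, S. Jaggi, and A. J. Budkuley. Tight list-sizes for oblivious AVCs under constraints. arXiv:2009.03788, 2020.
\end{thebibliography}

\end{document}
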